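\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}

\title{Minimax Rates for Quantile Estimation\\ under Near-Epoch Dependence and a Smooth Marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how accurately any estimator can recover a marginal quantile of a near-epoch dependent (NED) process. The process is $L_2$-NED, with non-increasing constants $\nu(k)$, on an absolutely regular sequence with mixing rate $O(k^{-\kappa})$, $\kappa>3/2$. Near the quantile, its distribution function has $l\ge2$ bounded derivatives and its density is bounded away from zero. We find the minimax rate, up to constant factors, for every $\nu$. Root-$n$ estimation is possible if and only if $\sum_k k^{-1/2}\nu(k)^{2/3}<\infty$, and the lower bound persists when the mean and the $r$-th absolute centred moment are known. Thus the NED exponent $s>6$ in the joint limit theorem of Br\"autigam and Kratz cannot be lowered to $3/4$, whichever estimator replaces the sample quantile.

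For $\nu(k)=k^{-s}$ with $s<3/4$, the minimax rate depends on $l$ and is polynomially faster than the worst-case rate of the sample quantile. It is attained by an estimator that uses the smoothness bounds but not $\nu$. For $1/2<s<3/4$, we also find the best rate among estimators that remain uniformly root-$n$ consistent on iid samples with two bounded derivatives: it is the larger of the minimax rate and $n^{-2s/(2+s)}$.
\end{abstract}

\section{Introduction and framework}\label{sec:intro}

Quantiles and measures of dispersion of a time series are often estimated together, as are Value-at-Risk and volatility in risk management. Br\"autigam and Kratz \cite{BK} give a joint functional central limit theorem (FCLT) for the sample quantile and the $r$-th absolute centred sample moment. They assume a distribution function that is twice differentiable near the quantile, and $L_2$-NED constants $O(k^{-s})$, $s>6$, on a mixing process. For sample means, $s>1/2$ is enough under suitable moment and mixing conditions \cite{DD}. This raises two questions. How far can $s$ be lowered if the quantile estimator may be chosen freely? And when root-$n$ accuracy is lost, how much of it does a smooth marginal restore?

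The literature on NED processes gives sufficient conditions for the sample quantile. The exponent $6$ comes from the Bahadur representation of Wendler \cite{W}. For causal functionals of an iid sequence with a bounded marginal density, the empirical central limit theorem of Dedecker and Prieur \cite{DP} applies when $s>3/2$; see also \cite{BHS}. Other results assume smooth conditional distributions \cite{HH,Wu}, or mixing of the observations themselves \cite{SW}. For iid data, smoothing improves the sample quantile only at second order \cite{Falk}.

Minimax rates are known in other models, such as regression with long-range dependent errors \cite{HaHa} and quantile estimation with measurement error \cite{DRT}. The work closest in spirit to ours is that of Liu and Gao \cite{LG} on density estimation from contaminated iid data. Under arbitrary contamination, they show that one can adapt to the contamination level or to the smoothness, but not to both. We know of no earlier lower bound that covers all estimators of a marginal quantile under NED.

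In this paper, we obtain matching lower and upper bounds for every non-increasing sequence of NED constants. We consider integrable processes
\[
X_t=f(Z_{t+k},\,k\in\Z),
\]
where $f$ is measurable and $(Z_t)$ is strictly stationary. Let $\F_a^b=\sigma(Z_t;\,a\le t\le b)$, and let $\beta(k)$ be the coefficients of absolute regularity of $(Z_t)$. These are bounded by the $\phi$-mixing coefficients, so both types of mixing in \cite{BK} are covered. We write $F$ for the distribution function of $X_0$ and $q$ for its quantile of order $p$. The empirical distribution function of $X_1,\dots,X_n$ is $F_n$, and $q_n=X_{(\lceil np\rceil)}$ is the sample quantile.

Fix $p\in(0,1)$, integers $l\ge2$ and $r\ge1$, and numbers $\kappa>3/2$ and $L\ge 8/\min(p,1-p)$. Let $\nu$ be non-increasing, with $\nu(0)=1$ and $\nu(k)\to0$. The class $\cP_l(\nu)$ consists of the processes that satisfy
\begin{align*}
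&(D) && \beta(k)\le Lk^{-\kappa}\ \text{ and }\ \|X_0-\E[X_0\mid\F_{-k}^k]\|_2\le L\nu(k)\ \text{ for all }k\ge1,\\
&(S_l) && F\text{ is $l$ times differentiable on }[q-1,q+1],\\
& && \text{with }F'\ge1/L\text{ and }|F^{(i)}|\le L\text{ there, for }1\le i\le l.
\end{align*}
Condition $(S_2)$ is a uniform version of the differentiability and positivity conditions of \cite{BK}.

Our lower bounds hold in a subclass where location and dispersion cause no difficulty. Put $c_0=\min(p,1-p)/4$. Fix a compactly supported distribution function $F_*$ with $F_*(x)=p+c_0x$ on $[-3,3]$ and with mean $\mu_*>3$. Let $m_*$ be its $r$-th absolute centred moment. The class $\cM_l(\nu)\subset\cP_l(\nu)$ consists of the causal functionals of iid sequences that take values in the support of $F_*$ and satisfy
\begin{equation}\label{eq:md}
\E[X_t\mid\F_{-\infty}^{t-1}]=\mu_*,\qquad \E[|X_t-\mu_*|^r\mid\F_{-\infty}^{t-1}]=m_*.
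\end{equation}

An estimator $\tilde q_n$ is any measurable function of $X_1,\dots,X_n$. It \emph{has rate} $a_n$ on a class if
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup\P(|\tilde q_n-q|>ta_n)=0,
\]
where the supremum is over the class. The letters $c,C$ denote positive constants that depend only on $p,l,r,\kappa,L$, and on $s$ when $\nu(k)=k^{-s}$. We write $a\asymp b$ if $ca\le b\le Ca$.

Section~\ref{sec:main} states the minimax bounds. Section~\ref{sec:appl} applies them to polynomial NED rates and treats adaptation to the smoothness. Section~\ref{sec:aux} collects the auxiliary results, and Section~\ref{sec:proofs} contains the proofs.

\section{The Minimax Rate}\label{sec:main}

For $h\in(0,1]$ and $x\ge0$, let $\Phi_h(x)=\min\{x^{2/3},\,xh^{-1/2}\}$, and define
\begin{equation}\label{eq:rho}
\sigma_n(h)=\frac1{\sqrt n}\Big(1+\sum_{k=1}^n\frac{\Phi_h(\nu(k))}{\sqrt k}\Big),
\qquad
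\rho_n=\inf_{0<h\le1}\{h^l+\sigma_n(h)\}.
\end{equation}
Note that $\rho_n\ge n^{-1/2}$ and $\rho_n\to0$.

\begin{theorem}[lower bound]\label{thm:lower}
Let $(\tilde q_n)$ be any sequence of estimators.
\begin{itemize}
\item[(i)] For every $n$, there is a process in $\cM_l(\nu)$ with $\P(|\tilde q_n-q|\ge c\rho_n)\ge1/4$.
\item[(ii)] For every positive sequence $\epsilon_n\to0$, there is a single process in $\cM_l(\nu)$ such that $\P(|\tilde q_n-q|\ge\epsilon_n\rho_n)\ge1/5$ for infinitely many $n$.
\end{itemize}
\end{theorem}

We now define an estimator that attains this bound. Fix a Lipschitz kernel $K$, supported in $[-1,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i<l$. Put
\[
\bar K(x)=\int_{-\infty}^xK,\qquad \hat F_h(x)=\frac1n\sum_{i=1}^n\bar K\Big(\frac{x-X_i}h\Big),\qquad b=1+L\int|K|,\qquad h_j=\frac{2^{-j}}{8Lb}.
\]
Starting from $I_{-1}=[q_n-h_0/2,\,q_n+h_0/2]$, define the nested compact sets
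\[
I_j=\{x\in I_{j-1}:\ |\hat F_{h_j}(x)-p|\le bh_j^l\},\qquad 0\le j\le n.
\]
Let $\hat q_n$ be the smallest point of the last non-empty set. This is Lepski's rule \cite{Lep} with the roles of bias and noise exchanged, a device also used in \cite{LG}. It involves neither $\nu$ nor $\kappa$.

\begin{theorem}[upper bound]\label{thm:upper}
Let $X\in\cP_l(\nu)$.
\begin{itemize}
\item[(i)] For all $n\ge1$ and $t>0$, we have $\P(\min\{1,|\hat q_n-q|\}>t\rho_n)\le Ct^{-2}$.
\item[(ii)] If $\kappa>3$ and $\nu(k)=O(k^{-s})$ for some $s>6$, then $\hat q_n-q_n=o_P(n^{-1/2})$.
\end{itemize}
\end{theorem}

Together, the two theorems give
\[
\inf_{\tilde q_n}\ \sup_{\cP_l(\nu)}\ \E\min\{1,|\tilde q_n-q|\}\asymp\rho_n,
\]
with constants that do not depend on $n$ or $\nu$.

\begin{corollary}\label{cor:rootn}
If $\sum_kk^{-1/2}\nu(k)^{2/3}<\infty$, then $\hat q_n$ has rate $n^{-1/2}$ on $\cP_l(\nu)$. If the series diverges, then for every sequence of estimators there is a process in $\cM_l(\nu)$ for which $\sqrt n(\tilde q_n-q)$ is not tight.
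\end{corollary}

\begin{remark}\upshape~
\begin{enumerate}
\item The criterion in Corollary~\ref{cor:rootn} does not involve $l$. No finite number of derivatives extends the joint FCLT of \cite{BK} to the NED exponent $3/4$, whichever quantile estimator is used.
\item The obstruction concerns the quantile alone. On $\cM_l(\nu)$, the averages of $X_i$ and of $|X_i-\mu_*|^r$ have variance $O(1/n)$, by \eqref{eq:md}. Since the observations are bounded, the $r$-th absolute centred sample moment estimates $m_*$ at rate $n^{-1/2}$, for every $\nu$.
\item By Theorem~\ref{thm:upper}(ii), under $(S_l)$ and the dependence conditions of \cite{BK}, replacing $q_n$ by $\hat q_n$ does not change the bivariate central limit theorem.
\item We do not claim that the restriction $\kappa>3/2$ is optimal.
\end{enumerate}
\end{remark}

\noindent{\it Idea of the proof -} Shifting the observations in a window of width $u$ by an amount $a\le u$ costs about $a\sqrt u$ in $L_2$. Using windows of width at least $h$, the innovations at lag $k$ can therefore move the quantile by $\Phi_h(\nu(k))$. For the lower bound, one Gaussian sequence drives such shifts at all dyadic lags. A change of order $n^{-1/2}$ in its mean cannot be detected reliably, yet it moves the quantile by $\sigma_n(h)$. Smoothness permits this when $\sigma_n(h)\le Ch^l$.

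For the upper bound, we must exclude a cheaper mechanism, in which the observations first gather near $q$ and then cross it together. Proposition~\ref{prop:cluster} shows that forming such clusters is itself costly.

\section{Application to polynomial NED rates}\label{sec:appl}

In this section, $\nu(k)=k^{-s}$ for $k\ge1$, with $s>0$.

\subsection{Explicit rates and the sample quantile}

\begin{corollary}\label{cor:poly}
For $n\ge2$,
\[
\rho_n\asymp\begin{cases}
n^{-1/2}, & s>3/4,\\
n^{-1/2}\log n, & s=3/4,\\
n^{-2sl/(4s(l-1)+3)}, & 1/2<s<3/4,\\
(n^{-1/2}\log n)^{2l/(2l+1)}, & s=1/2,\\
n^{-2sl/(2l+1)}, & 0<s<1/2.
\end{cases}
\]
\end{corollary}

\begin{proposition}\label{prop:sq}
Let $s<3/4$. For all large $n$, there is a process in $\cM_l(\nu)$ with marginal $F_*$ such that $\P(|q_n-q|\ge cn^{-2s/3})\ge1/3$.
\end{proposition}

For every $s<3/4$ and $l\ge2$, the sample quantile thus misses the minimax rate by a power of $n$. For $l=2$ and $s=3/5$, its error can be of order $n^{-2/5}$, whereas $\hat q_n$ has rate $n^{-4/9}$.

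\subsection{The price of unknown smoothness}

By Theorem~\ref{thm:upper}, not knowing the dependence costs nothing in rate. But $\hat q_n$ relies on $l$ derivatives, and a user may want it to be root-$n$ consistent on independent data with only two. Let $\cI$ be the class of iid sequences satisfying $(S_2)$.

\begin{theorem}\label{thm:price}
Let $1/2<s<3/4$ and $\tau_n=\max\{\rho_n,\,n^{-2s/(2+s)}\}$.
\begin{itemize}
\item[(i)] If $\tilde q_n$ has rate $n^{-1/2}$ on $\cI$, then for all large $n$ there is a process in $\cM_l(\nu)$ with $\P(|\tilde q_n-q|\ge c\tau_n)\ge1/4$.
\item[(ii)] There is an estimator, depending on $s$, $l$ and $L$, that has rate $n^{-1/2}$ on $\cI$ and rate $\tau_n$ on $\cP_l(\nu)$.
\end{itemize}
\end{theorem}

Comparing exponents reveals a further threshold. For $1/2<s<3/4$, the minimax rates on $\cI$ and on $\cP_l(\nu)$ are incompatible exactly when
\[
s<\frac23\qquad\text{and}\qquad l>\frac{3-4s}{2-3s}.
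\]

\section{Auxiliary Results}\label{sec:aux}

The first two lemmas provide the processes for the lower bounds. The remaining results give variance bounds on $\cP_l(\nu)$. All are proved in Section~\ref{ssec:auxproofs}.

\subsection{Processes with a prescribed conditional distribution}

Let $(V_t)$ be iid. Let $(U_t)$ be iid uniform on $(0,1)$ and independent of $(V_t)$, and put $Z_t=(U_t,V_t)$. A \emph{perturbation} is a random $C^1$ function $\Psi_t(\cdot)=\Psi(\,\cdot\,;V_t,V_{t-1},\dots)$, supported in $[-2,2]$, with
\[
|\Psi_t'|\le c_0/4\qquad\text{and}\qquad\int x^i\Psi_t(x)\,dx=0\quad(0\le i<r).
\]
It \emph{generates} the process $X_t=(F_*+\Psi_t)^{-1}(U_t)$, defined with the generalised inverse.

\begin{lemma}\label{lem:build}
The generated process takes values in the support of $F_*$ and satisfies \eqref{eq:md}. Its marginal is $F=F_*+\E\Psi_0$, with $1/L\le F'\le1$ on $(-3,3)$ and $|q|\le1/2$. If $\tilde\Psi_t$ is a perturbation that depends only on $V_{t-k},\dots,V_t$, then
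\[
\|X_0-\E[X_0\mid\F_{-k}^k]\|_2^2\le\frac3{c_0}\,\E\int(\Psi_0-\tilde\Psi_0)^2\,dx.
\]
\end{lemma}

Fix a $C^\infty$ function $\psi$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$, with $\int x^i\psi(x)\,dx=0$ for $0\le i<r$. The moment conditions can be met by adjusting $\psi$ on $(1/2,1)$, where the monomials are linearly independent.

In the next example, the marginal depends on rare episodes that the sample is likely to miss. This use of rare events goes back to Bahadur and Savage \cite{BS}.

\begin{lemma}\label{lem:episode}
Let $1\le k\le n$ and $h\in(0,1]$ satisfy $(k/n)h^3\le\nu(k)^2$. There is a process in $\cM_l(\nu)$ with marginal $F_*$, so that $q=0$, with the following property. Conditionally on an event of probability at least $1/2$, the variables $X_1,\dots,X_n$ are iid with a distribution function $F_\circ$ whose $p$-quantile lies in $[-1/2,\,-chk/n]$. Moreover, $F_\circ'\ge1/L$ on $(-3,3)$, and $F_\circ$ satisfies $(S_2)$ if $k\le4nh$.
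\end{lemma}

\subsection{Clusters near the quantile and variance bounds}

Here $X\in\cP_l(\nu)$. Define
\[
N_k(u)=\frac1k\#\{1\le i\le k:|X_i-q|\le u\},\qquad
\lambda_j=\sum_{i=0}^j2^{-4(j-i)/5}\big(\nu(2^i)+2^{-i\kappa/2}\big).
\]

\begin{proposition}\label{prop:cluster}
There is a constant $A=A(L)$ such that $\P(N_{2^j}(u)>Au)\le C\lambda_j^2u^{-3}$ for all $j\ge0$ and $u>0$.
\end{proposition}

Its proof uses the following inequality for the convex function $\varphi(y)=(\sqrt y-1)_+^2$.

\begin{lemma}\label{lem:iid}
Let $\xi_1,\dots,\xi_m$ be iid and non-negative, with $m^{3/4}\ge32$. Suppose that $\E\xi_1\le1/4$, $\E\varphi(\xi_1)\le\epsilon$, and $\P(\xi_1>t)\le2^{12}\epsilon t^{-3}$ for $t\ge32$. Then $\E\varphi(m^{-1}\sum_i\xi_i)\le C_1\epsilon m^{-7/4}$, where $C_1$ is an absolute constant.
\end{lemma}

For $h\in(0,1]$, let $\cG_h$ be the set of $(1/h)$-Lipschitz functions $g$ with $|g|\le1$ that are constant on each of $(-\infty,q-h]$ and $[q+h,\infty)$.

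A \emph{block of level} $j$ is a set $B=\{(a-1)2^j+1,\dots,a2^j\}$ with $a$ a positive integer. Its two halves are denoted by $B'$ and $B''$. For the blocks contained in $B_J=\{1,\dots,2^J\}$, we consider statistics $Q_B=f_j(X_i,\,i\in B)$, where $j$ is the level of $B$ and, for some $g\in\cG_h$,
\begin{equation}\label{eq:lip}
|f_j|\le1,\qquad |f_j(x)-f_j(y)|\le2^{1-j}\sum_i|g(x_i)-g(y_i)|.
\end{equation}
Put $O_B=Q_B-(Q_{B'}+Q_{B''})/2$ and $\omega_j=\|O_B\|_2$ for $B$ of level $j\ge1$, and put $\omega_0=0$.

\begin{lemma}\label{lem:multi}
Under \eqref{eq:lip},
\[
\Var(Q_{B_J})^{1/2}\le C2^{-J/2}\Big(1+\sum_{j=0}^J2^{j/2}(\omega_j+\delta_j)\Big)
\]
holds with $\delta_j=\Phi_h(\lambda_j)$. If $Q_B\ge0$ and $\E Q_B\le d$ for all $B$ and some $d>0$, it also holds with $\delta_j=\min\{\lambda_j^{1/2}d^{1/4},\ \lambda_jh^{-1/2}\}$.
\end{lemma}

\begin{proposition}\label{prop:var}
For $g\in\cG_h$ and $n\ge1$, we have $\|n^{-1}\sum_{i=1}^ng(X_i)-\E g(X_0)\|_2\le C\sigma_n(h)$.
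\end{proposition}

\section{Proofs}\label{sec:proofs}

The function $\sigma_n$ is continuous and non-increasing, with values in $[n^{-1/2},3]$. Hence there is a unique $h_*=h_*(n)\in(0,1]$ with $\sigma_n(h_*)=3h_*^l$. Considering $h\ge h_*$ and $h<h_*$ in \eqref{eq:rho} gives
\begin{equation}\label{eq:hstar}
h_*^l\le\rho_n\le4h_*^l.
\end{equation}
Since $\nu$ is non-increasing and $\Phi_h(\nu(0))=1$, we also have
\begin{equation}\label{eq:dyadic}
\sqrt n\,\sigma_n(h)\asymp\sum_{j=0}^J2^{j/2}\Phi_h(\nu(2^j-1))\qquad\text{if }2^J\le n<2^{J+1}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

{\sf Step 1: A random function acting at all lags.}
Fix $n$, and let $2^J\le n<2^{J+1}$. For $0\le j\le J$, put
\[
\nu_j=\nu(2^j-1),\quad u_j=\max\{h_*,\nu_j^{2/3}\},\quad \gamma_j=\nu_ju_j^{-1/2}=\Phi_{h_*}(\nu_j),\quad a_j=\gamma_j-\gamma_{j+1},
\]
with $\gamma_{J+1}=0$. Both $u_j$ and $\gamma_j$ are non-increasing, and $\gamma_j\le u_j\le1$. Let $(G_t)$ be iid $\mathcal N(\theta,1)$, where $\theta\in\{0,(2n)^{-1/2}\}$. Define
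\[
S_{j,t}=\sgn(G_t+\dots+G_{t-2^j+1}),\qquad \Psi_t^n(x)=\sum_{j=0}^Ja_jS_{j,t}\,\psi(x/u_j).
\]
We check three properties.

(a) \emph{The derivative of $\Psi_t^n$, and of any of its partial sums, is bounded by $C$.} If $\psi'(x/u_j)\ne0$, then $|x|\le u_j\le2|x|$. Let $i$ be the first index with $u_i\le2|x|$; if there is none, the derivative vanishes. Otherwise it is at most $\|\psi'\|_\infty|x|^{-1}\gamma_i\le2\|\psi'\|_\infty$ in absolute value.

(b) \emph{Omitting the terms with $2^j-1>k$ changes $\Psi_t^n$ by at most $C\nu(k)$ in $L_2(dx)$.} Let $i$ be the first omitted index. The omitted part is bounded by $C\gamma_i$ and supported in $[-u_i,u_i]$. Its norm is at most $C\gamma_iu_i^{1/2}=C\nu_i\le C\nu(k)$. The remaining terms depend only on $G_{t-k},\dots,G_t$.

(c) \emph{If $\theta=0$, then $\E\Psi_t^n=0$. If $\theta=(2n)^{-1/2}$, then $\E\Psi_t^n(0)\ge c\rho_n$, and the first $l$ derivatives of $\E\Psi_t^n$ are bounded by $C$.} In the second case, $\E S_{j,t}=\P(|\mathcal N(0,1)|\le\theta2^{j/2})\asymp(2^j/n)^{1/2}$. Summation by parts and \eqref{eq:dyadic} give
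\[
\E\Psi_t^n(0)=\sum_ja_j\E S_{j,t}\asymp n^{-1/2}\sum_j2^{j/2}\gamma_j\asymp\sigma_n(h_*)=3h_*^l.
\]
The lower bound follows from \eqref{eq:hstar}. Since $u_j\ge h_*$, the $i$-th derivative is bounded by $Ch_*^{l-i}$.

Now consider finite or infinite sums
\begin{equation}\label{eq:sum}
\Psi_t=\sum_i\eta_i\Psi_t^{n_i}(\cdot-z_i),\qquad \eta_i>0,\quad\sum_i\eta_i\le\eta,\quad|z_i|\le1.
\end{equation}
Different terms use independent Gaussian sequences, each with either of its two possible means, and $V_t$ collects the Gaussian variables at time $t$. By (a)--(c), the triangle inequality and Lemma~\ref{lem:build}, there is a constant $\eta>0$ such that every sum \eqref{eq:sum} generates a process in $\cM_l(\nu)$.

\medskip\noindent{\sf Step 2: Two hypotheses.}
We use Le Cam's two-point method \cite{Tsy}. Take a finite sum \eqref{eq:sum}, possibly empty, and let $z$ be the quantile of its process. Add a term $\eta'\Psi_t^n(\cdot-z)$, keeping the total weight at most $\eta$. If $\theta=0$, the quantile is still $z$. If $\theta=(2n)^{-1/2}$, then $F(z)\ge p+c\eta'\rho_n$, so the quantile is at most $z-c\eta'\rho_n$.

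In both cases, $(X_1,\dots,X_n)$ is the same function of the innovations, and it involves at most $2n$ of the new Gaussian variables. The Kullback--Leibler divergence between its two laws is therefore at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. An estimate cannot be at distance less than $c\eta'\rho_n/2$ from both quantiles. Hence, for one of the two values of $\theta$,
\begin{equation}\label{eq:twopoint}
\P(|\tilde q_n-q|\ge c\eta'\rho_n/2)\ge1/4.
\end{equation}
Starting from the empty sum, with $\eta'=\eta$, we obtain (i).

\medskip\noindent{\sf Step 3: A single process.}
We iterate Step 2, as is usual for individual lower bounds (see e.g.\ \cite{Birge}). Let $\eta_1=\eta/2$. Given $\eta_i$, choose $n_i>n_{i-1}$ such that $c\eta_i/2\ge2\epsilon_{n_i}$, with $c$ as in \eqref{eq:twopoint}. Add the $i$-th term so that \eqref{eq:twopoint} holds with $n=n_i$ and $\eta'=\eta_i$. Then choose $\eta_{i+1}\le\eta_i/2$ as follows.

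By (a), all later terms together change $\Psi_t$ and $\Psi_t'$ by at most $C\eta_{i+1}$. They therefore move the quantile by at most $C\eta_{i+1}$. Given all the Gaussian variables, the observations are independent. So the later terms change the law of $(X_1,\dots,X_{n_i})$ by at most $Cn_i\eta_{i+1}$ in total variation. Take $\eta_{i+1}$ so small that these two bounds are at most $\epsilon_{n_i}\rho_{n_i}$ and $1/20$, respectively. The process generated by the infinite sum satisfies the inequality in (ii) for every $n=n_i$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

{\sf Step 1: A deterministic bound.}
Let $0\le J\le n$. Suppose that $|q_n-q|\le h_0/4$, and that some $z$ with $|z-q|\le h_J/4$ satisfies
\begin{equation}\label{eq:good}
|\hat F_{h_j}(x)-p-F(x)+F(z)|\le bh_j^l\qquad\text{for }|x-q|\le h_j,\ \ 0\le j\le J.
\end{equation}
Then $z\in I_J$, so $\hat q_n\in I_J$. Also $I_{-1}\subset[q-h_0,q+h_0]$.

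Let $j\le J$, and suppose that $I_{j-1}\subset[q-h_j,q+h_j]$. Every $x\in I_j$ satisfies $|F(x)-F(z)|\le2bh_j^l$. By $(S_l)$, we get $|x-z|\le2Lbh_j^l\le h_j/4$, and so $|x-q|\le h_{j+1}$. By induction,
\begin{equation}\label{eq:det}
|\hat q_n-z|\le2Lbh_J^l.
\end{equation}

\noindent{\sf Step 2: Proof of (i).}
Let $h\le h_0$. Since $\E\hat F_h(x)=\int K(u)F(x-hu)\,du$, Taylor's formula gives
\begin{equation}\label{eq:bias}
|\E\hat F_h(x)-F(x)|\le(b-1)h^l\qquad\text{for }|x-q|\le h.
\end{equation}
Write $\mathbb G(g)=n^{-1}\sum_ig(X_i)-\E g(X_0)$. Integrating the derivative of $\hat F_h-\E\hat F_h$, we get
\begin{equation}\label{eq:sob}
\zeta_h:=\sup_{|x-q|\le h}|\hat F_h(x)-\E\hat F_h(x)|\le\Big|\mathbb G\Big(\bar K\big(\tfrac{q-\cdot}h\big)\Big)\Big|+\frac1h\int_{q-h}^{q+h}\Big|\mathbb G\Big(K\big(\tfrac{x-\cdot}h\big)\Big)\Big|\,dx.
\end{equation}
After division by a constant, the functions on the right belong to $\cG_{2h}$. Proposition~\ref{prop:var} yields $\|\zeta_h\|_2\le C\sigma_n(h)$.

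Let $t\ge1$ with $t\rho_n\le h_0^l$, and let $J$ be the largest index with $h_J^l\ge t\rho_n$. Then $J\le n$, because $\rho_n\ge n^{-1/2}$. By \eqref{eq:hstar}, $h_J\ge h_*$, so $\sigma_n(h_j)\le3\rho_n$ for $j\le J$. Therefore
\[
\P(\zeta_{h_j}>h_j^l\text{ for some }j\le J)\le C\rho_n^2\sum_{j\le J}h_j^{-2l}\le Ct^{-2}.
\]
Let $g$ equal $1$ to the left of $q+h_0/8$ and $0$ to the right of $q+h_0/4$, and be linear in between. If $q_n>q+h_0/4$, then $\mathbb G(g)\le-h_0/(8L)$. As $g/8\in\cG_{h_0}$, this has probability at most $C\rho_n^2\le Ct^{-2}$. The event $q_n<q-h_0/4$ is treated symmetrically.

Outside these events, Step 1 applies with $z=q$ and gives $|\hat q_n-q|\le Ct\rho_n$. If instead $t\rho_n>h_0^l$, then $\min\{1,|\hat q_n-q|\}\le h_0^{-l}t\rho_n$ always holds. Rescaling $t$ proves (i).

\medskip\noindent{\sf Step 3: Proof of (ii).}
In this step, constants may depend on the process. We use Theorem~1 and Corollary~1 of \cite{W}. They apply when, for some $a>3$, $\beta(k)=O(k^{-a})$ and the $L_1$-NED constants are $O(k^{-a-3})$, and when $F$ is Lipschitz near $q$ and twice differentiable at $q$ with $F'(q)>0$. They give
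\[
q_n-q=\frac{p-F_n(q)}{F'(q)}+o_P(n^{-1/2})=O_P(n^{-1/2}).
\]
Hence $F(q_n)+F_n(q)-2p=o_P(n^{-1/2})$.

Let $h\le h_0$, and let $g$ vanish outside $[q-2h,q+2h]$ and have total variation at most $C$. Put $X_0'=\E[X_0\mid\F_{-k}^k]$. A point $y$ with $|y-q|\le1/2$ lies between $X_0$ and $X_0'$ with probability at most $\inf_{u>0}C(u+\nu(k)^2u^{-2})$. Thus $\E|g(X_0)-g(X_0')|\le C\nu(k)^{2/3}$. Using these approximations with $\lfloor k/3\rfloor$ in place of $k$, together with $\E g(X_0)^2\le Ch$, we get
\[
|\Cov(g(X_0),g(X_k))|\le C\min\{h,k^{-3}\},\qquad\text{and so}\qquad\E\,\mathbb G(g)^2\le Ch^{2/3}/n.
\]

Let $\zeta_h'=\sup_{|x-q|\le h}|\hat F_h(x)-\E\hat F_h(x)-F_n(q)+p|$. It obeys \eqref{eq:sob}, with the indicator of $(-\infty,q]$ subtracted from the first function. Hence $\E(\zeta_h')^2\le Ch^{2/3}/n$. Fix $\epsilon>0$, and let $J$ be the largest index with $h_J^l\ge\epsilon n^{-1/2}$. Then
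\[
\P(\zeta'_{h_j}>h_j^l/2\text{ for some }j\le J)\le C\epsilon^{-2}h_J^{2/3}\to0.
\]
With probability tending to one, we also have $|q_n-q|\le h_J/4$ and $|F(q_n)+F_n(q)-2p|\le h_J^l/2$. Together with \eqref{eq:bias}, these bounds give \eqref{eq:good} with $z=q_n$. By \eqref{eq:det}, $|\hat q_n-q_n|\le C\epsilon n^{-1/2}$ with probability tending to one. \qed

\subsection{Proofs of the Corollaries and of the results of Section~\ref{sec:appl}}

We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{Mas}: for $m$ iid observations, $\P(\|F_m-F\|_\infty>x)\le2e^{-2mx^2}$.

\begin{proof}[Proof of Corollary~\ref{cor:rootn}]
If the series converges, letting $h\to0$ in \eqref{eq:rho} gives $\rho_n=O(n^{-1/2})$, and Theorem~\ref{thm:upper} applies.

Suppose that $\sqrt n\rho_n$ is bounded along a subsequence. By \eqref{eq:hstar}, $h_*\to0$ and $\sqrt n\sigma_n(h_*)$ is bounded along it. Since $\Phi_h(x)\to x^{2/3}$ as $h\to0$, Fatou's lemma shows that the series converges. Divergence therefore implies $\sqrt n\rho_n\to\infty$. Apply Theorem~\ref{thm:lower}(ii) with $\epsilon_n=(\sqrt n\rho_n)^{-1/2}$.
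\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
The case $s>3/4$ was just treated. The two terms in $\Phi_h(k^{-s})$ are equal at $k_h=h^{-3/(2s)}$. If $k_h\le n/2$, splitting the sum there gives
\[
\sqrt n\,\sigma_n(h)\asymp\begin{cases}\log(2k_h),&s=3/4,\\ h^{1-3/(4s)},&1/2<s<3/4,\\ h^{-1/2}\log(n/k_h),&s=1/2,\\ h^{-1/2}n^{1/2-s},&s<1/2.\end{cases}
\]
Choose $h$ so that $h^l$ is the stated rate. For large $n$, we then have $k_h\le n^{1-c}$ and $\sigma_n(h)\asymp h^l$. By monotonicity, $\rho_n\asymp h^l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sq}]
Apply Lemma~\ref{lem:episode} with $k=n$ and $h=n^{-2s/3}$. Conditionally on the event of that lemma, the DKW inequality places $q_n$ within $O_P(n^{-1/2})$ of the quantile of $F_\circ$. This quantile is at most $-ch$, and $\sqrt n\,h\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
{\sf Step 1: Proof of (i).}
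By Theorem~\ref{thm:lower}(i), it suffices to take $s<2/3$ and prove the bound with $n^{-2s/(2+s)}$ in place of $\tau_n$. Let
\[
k=\lceil n^{2/(2+s)}\rceil,\qquad h=\tfrac12n^{-s/(2+s)}.
\]
Then $k^{1+2s}h^3/n\le2^{2s-2}\le1$ and $k\le4nh$. Lemma~\ref{lem:episode} gives a process with $q=0$, and a distribution $F_\circ$ that satisfies $(S_2)$ and has quantile at most $-cn^{-2s/(2+s)}$.

This shift is of larger order than $n^{-1/2}$. For iid samples from $F_\circ$, the assumption therefore gives $\tilde q_n\le-\frac c2n^{-2s/(2+s)}$ with probability $1-o(1)$. For the process of the lemma, the same event has probability at least $1/2-o(1)$.

\medskip\noindent{\sf Step 2: The estimator in (ii).}
Let $n$ be large, and write $\tau=\tau_n$, $h=\sqrt\tau$ and $2^J\le n<2^{J+1}$. Let $H$ be the uniform distribution function on $[-1,1]$. For a block $B\subset B_J$ of level $j$, put
\[
F_B(x)=2^{-j}\sum_{i\in B}H\Big(\frac{x-X_i}h\Big),\qquad\epsilon_j=2L\tau\,2^{(J-j)/2}.
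\]
Let $\mathcal A$ be the event that $|F_B(q_n)-p|\le\epsilon_j$ for all these blocks, at all levels. The estimator equals $q_n$ on $\mathcal A$ and $\hat q_n$ otherwise. Under $(S_2)$,
\begin{equation}\label{eq:bias2}
|\E F_B(x)-F(x)|\le L\tau/2\qquad\text{for }|x-q|\le1/2.
\end{equation}

Consider a sequence in $\cI$. By the DKW inequality, the following hold outside an event of probability $Cn\exp(-cn\tau^2)$: the empirical distribution function of each block is uniformly within $\epsilon_j/2$ of $F$, and $\|F_n-F\|_\infty\le\tau/4$. In that case,
\[
\|F_B-\E F_B\|_\infty\le\epsilon_j/2,\qquad|q_n-q|\le L\tau/4,\qquad|F(q_n)-p|\le\tau/4.
\]
By \eqref{eq:bias2}, $\mathcal A$ then occurs. Corollary~\ref{cor:poly} shows that $n\tau^2$ grows polynomially, so $\P(\mathcal A)\to1$ uniformly on $\cI$. By the DKW inequality, $q_n$ has rate $n^{-1/2}$ on $\cI$, and hence so does our estimator.

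\medskip\noindent{\sf Step 3: The test rarely accepts a wrong value.}
Let $X\in\cP_l(\nu)$, and fix $t\ge6L^2$. By Theorem~\ref{thm:upper}(i), it remains to prove, for $n\ge n_0(t)$, that
\begin{equation}\label{eq:wrong}
\P(\mathcal A,\ |q_n-q|>t\tau)\le C/t.
\end{equation}
Let $x_0=q-t\tau$ and $g(y)=H((x_0-y)/h)$. For large $n$ we have $t\tau\le h$, so $g\in\cG_{2h}$. Define recursively
\[
T_{\{i\}}=\max\{g(X_i),\,p-\epsilon_0\},\qquad T_B=\max\Big\{\frac{T_{B'}+T_{B''}}2,\ p-\epsilon_j\Big\},\qquad Q_B=T_B-F_B(x_0).
\]
These statistics satisfy \eqref{eq:lip}, and $Q_B\ge0$ and $0\le O_B\le\epsilon_{j-1}$.

On $\mathcal A\cap\{q_n<x_0\}$, monotonicity gives $F_B(x_0)\ge p-\epsilon_j$ for every block. By induction on the level, $Q_{B_J}=0$ on this event. On the other hand, by \eqref{eq:bias2},
\[
d:=\E Q_{B_J}\ge p-\epsilon_J-\E g(X_0)\ge t\tau/L-3L\tau\ge t\tau/(2L)\ge\tau.
\]
Since $O_B\ge0$, the expectation of $Q_B$ is non-decreasing in the level. Hence $\E Q_B\le d$, $\E O_B\le d$ and $\omega_j^2\le\epsilon_{j-1}d$. It follows that
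\[
2^{-J/2}\sum_j2^{j/2}\omega_j\le C\sqrt{\tau d}\,\sum_j2^{(j-J)/4}\le C\sqrt{\tau d}.
\]

As $s<\min(4/5,\kappa/2)$, we have $\lambda_j\le C2^{-js}$. The second choice of $\delta_j$ in Lemma~\ref{lem:multi} therefore satisfies
\[
\delta_j\le C(d/\tau)^{1/4}\min\{2^{-js/2}\tau^{1/4},\ 2^{-js}\tau^{-1/4}\}.
\]
After multiplication by $2^{j/2}$, the first term in the minimum increases geometrically and the second decreases geometrically, because $1/2<s<1$. They are equal when $2^j=\tau^{-1/s}$. Thus
\[
2^{-J/2}\sum_j2^{j/2}\delta_j\le C(d/\tau)^{1/4}\,n^{-1/2}\tau^{3/4-1/(2s)}\le C(d/\tau)^{1/4}\tau\le C\sqrt{\tau d},
\]
where the middle inequality uses $\tau\ge n^{-2s/(2+s)}$. Since also $2^{-J/2}\le C\tau$, Lemma~\ref{lem:multi} gives $\Var(Q_{B_J})\le C\tau d$. By Chebyshev's inequality,
\[
\P(Q_{B_J}=0)\le C\tau/d\le C/t.
\]
For the event $q_n>q+t\tau$, take $x_0=q+t\tau$ and replace $g$, $F_B$ and $p$ by $1-g$, $1-F_B$ and $1-p$. This proves \eqref{eq:wrong}.
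\end{proof}

\subsection{Proofs of Auxiliary Results}\label{ssec:auxproofs}

\begin{proof}[Proof of Lemma~\ref{lem:build}]
The function $H_t=F_*+\Psi_t$ is a distribution function with the same support as $F_*$. Its density on $(-3,3)$ lies in $[3c_0/4,5c_0/4]$. Since $|\Psi_t|\le c_0/2$, the claims about $F$ and $q$ follow.

Given all $V_i$, and all $U_i$ with $i<t$, the law of $X_t$ is $H_t$. On $[-2,2]$, both $x$ and $|x-\mu_*|^r$ are polynomials of degree at most $r$. Their integrals against $\Psi_t'$ vanish by integration by parts. This proves \eqref{eq:md}.

Finally, $\tilde X_0=(F_*+\tilde\Psi_0)^{-1}(U_0)$ is $\F_{-k}^k$-measurable. It equals $X_0$ unless both lie in $[-2,2]$. In all cases,
\[
|X_0-\tilde X_0|\le\frac4{3c_0}|\Psi_0(X_0)-\tilde\Psi_0(X_0)|.
\]
Square this and integrate against the conditional density of $X_0$. The last claim follows because conditional expectation is the best $L_2$ approximation.
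\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:episode}]
Let $V_t$ be Bernoulli variables with mean $1/(4n)$. Put $\chi_t=\max(V_t,\dots,V_{t-k+1})$ and $\pi=\E\chi_t$, so that $k/(8n)\le\pi\le k/(4n)$. For a small constant $\eta>0$, consider the perturbations
\[
\Psi_t=\eta(\pi-\chi_t)h\,\psi(\cdot/h),\qquad\tilde\Psi=\eta\pi h\,\psi(\cdot/h).
\]
The process generated by $\Psi_t$ has marginal $F_*$. Its NED constants vanish at lags $m\ge k$. For $m<k$, Lemma~\ref{lem:build} bounds their squares by $C\eta^2\pi h^3\le\nu(m)^2$. So the process belongs to $\cM_l(\nu)$.

With probability at least $1/2$, we have $V_t=0$ for all $2-k\le t\le n$. Given this event, the sample is iid with distribution function $F_\circ=F_*+\tilde\Psi$. We have $F_\circ(0)=p+\eta\pi h$ and, on $(-3,3)$, $1/L\le F_\circ'\le1$ and $|F_\circ''|\le C\eta\pi/h$. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iid}]
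Let $T=m^{3/4}$, $\xi_i'=\min(\xi_i,T)$ and $\xi_i''=\xi_i-\xi_i'$. Bars denote averages. If $\bar\xi'\le1/2$, then
\[
\varphi(\bar\xi)\le(\bar\xi-1)_+^2\le(\bar\xi''-\E\xi_1'')^2.
\]
By the tail assumption, the last expression has expectation at most $\E(\xi_1'')^2/m\le2^{13}\epsilon/(mT)$.

If $\bar\xi'>1/2$, use $\varphi(\bar\xi)\le m^{-1}\sum_i\varphi(\xi_i)$. For each $i$, we then have $\sum_{j\ne i}\xi_j'>m/2-T$, and this event is independent of $\xi_i$. Since $\E e^{\xi_j'/T}\le1+(e-1)/(4T)$, its probability is at most
\[
\exp\Big(1-\frac m{2T}+\frac{(e-1)m}{4T}\Big)\le\exp(1-m^{1/4}/15).
\]
Thus $\E\varphi(\bar\xi)\le2^{13}\epsilon m^{-7/4}+\epsilon\exp(1-m^{1/4}/15)$.
\end{proof}

From now on we translate so that $q=0$. By $(S_l)$, $\P(|X_0|\le u)\le2Lu$ for all $u>0$.

We use the independent-block inequality (see \cite{Yu}). If $m$ random variables are functions of $(Z_t)$ on intervals at mutual distance at least $k$, then their joint law is within $(m-1)\beta(k)$, in total variation, of the product of their laws.

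\begin{proof}[Proof of Proposition~\ref{prop:cluster}]
{\sf Step 1: A measure of clustering.}
Let $\Lambda=2(\sqrt{2L}+1)$ and $A=32\Lambda^2$. Define
\[
Y_k(u)=\frac1k\sum_{i=1}^k(u-|X_i|)_+^2,\qquad e_k(u)=\big(Y_k(u)^{1/2}-\Lambda u^{3/2}\big)_+,\qquad w_k=\sup_{u>0}\|e_k(u)\|_2.
\]
We have $\E Y_k(u)\le2Lu^3$. Since $Y_k(u)\le u^2$, we also have $e_k(u)\le1$.

If $N_k(u)>Au$, then $Y_k(2u)\ge u^2N_k(u)>4\Lambda^2(2u)^3$, so $e_k(2u)>\Lambda(2u)^{3/2}$. Hence
\begin{equation}\label{eq:tail}
\P(N_k(u)>Au)\le\frac{w_k^2}{8\Lambda^2u^3}.
\end{equation}
It therefore suffices to prove that $w_{2^j}\le C\lambda_j$.

Fix $k$, and let $X_i'=\E[X_i\mid\F_{i-k}^{i+k}]$ and $v=L\nu(k)$. A prime marks a quantity computed from $X'$. By Minkowski's inequality, for every length $K$,
\begin{equation}\label{eq:mink}
|Y_K(u)^{1/2}-Y_K'(u)^{1/2}|\le\Big(\frac1K\sum_{i=1}^K(X_i-X_i')^2\Big)^{1/2}.
\end{equation}
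The right side has $L_2$ norm at most $v$. In particular, $w_k'\le w_k+v$. Inequality \eqref{eq:tail} also holds for the primed quantities.

\medskip\noindent{\sf Step 2: A recursion.}
Let $M=4m$, where $m$ is a power of two with $m^{3/4}\ge32$. If $u^{3/2}\le v$, then $\|e_{Mk}(u)\|_2\le\sqrt{2L}\,v$.

Suppose that $u^{3/2}>v$. Split $\{1,\dots,Mk\}$ into $M$ consecutive intervals of length $k$. Let $\xi_a$ be the value of $Y_k'(u)/(\Lambda^2u^3)$ on the $a$-th interval, and put $\epsilon=(w_k+v)^2/(\Lambda^2u^3)$. By \eqref{eq:mink}, $\E\xi_1\le1/4$ and $\E\varphi(\xi_1)\le\epsilon$. If $\xi_1>t\ge32$, then
\[
N_k'(tu/32)\ge N_k'(u)\ge Y_k'(u)/u^2>A\,tu/32.
\]
So \eqref{eq:tail} gives $\P(\xi_1>t)\le2^{12}\epsilon t^{-3}$.

By convexity and stationarity,
\[
\E e'_{Mk}(u)^2\le\E\Big[\Lambda^2u^3\varphi\Big(\frac1m\sum_{a=1}^m\xi_{4a}\Big)\Big].
\]
The $\xi_{4a}$ depend on $(Z_t)$ through intervals at mutual distance at least $k$. As each $\xi_a\le1/(\Lambda^2u)$, the expression in brackets lies in $[0,1]$, also for independent copies. The independent-block inequality and Lemma~\ref{lem:iid} therefore give
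\[
\E e'_{Mk}(u)^2\le C_1m^{-7/4}(w_k+v)^2+m\beta(k).
\]
Fix $m$ so large that $C_1^{1/2}m^{-7/8}\le M^{-4/5}$. Using \eqref{eq:mink} again and combining the two cases, we obtain
\[
w_{Mk}\le M^{-4/5}w_k+C\big(\nu(k)+k^{-\kappa/2}\big).
\]
Since $M$ is a fixed power of two and $w_k\le1$, iteration gives $w_{2^j}\le C\lambda_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
{\sf Step 1: Approximation on one block.}
Let $k=2^j$, let $X_i'$ be as above, and put
\[
D=\frac1k\sum_{i=1}^k|g(X_i)-g(X_i')|,\qquad W^2=\frac1k\sum_{i=1}^k(X_i-X_i')^2.
\]
Note that $\|W\|_2\le L\lambda_j$. We claim that
\begin{equation}\label{eq:D}
\E D^2\le C\lambda_j^2/h,\qquad\P(D>u)\le C\lambda_j^2u^{-3}\quad(u>0).
\end{equation}

Let $u\ge h$. An index with $|X_i|>2u$ contributes to $D$ only if $|X_i-X_i'|>u$. For the other indices, use either $|g|\le1$, or the Lipschitz bound and the Cauchy--Schwarz inequality. This gives
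\[
D\le\min\{2N_k(2u),\ h^{-1}WN_k(2u)^{1/2}\}+2W^2/u^2.
\]
Let $U$ be the smallest $u\in\{h,2h,4h,\dots\}$ with $N_k(2u)\le2Au$ and $W^2\le u^3$. Then $D\le CU$ always, and $D\le CWh^{-1/2}$ when $U=h$. By Proposition~\ref{prop:cluster} and Markov's inequality, $\P(U>u)\le C\lambda_j^2u^{-3}$ for $u\ge h$. Therefore
\[
\E D^2\le C\lambda_j^2/h+C\sum_{i\ge1}(2^ih)^2\lambda_j^2(2^ih)^{-3}\le C\lambda_j^2/h.
\]
The tail bound in \eqref{eq:D} follows from $D\le CU$ when $u\ge Ch$, and from Chebyshev's inequality when $u<Ch$. Integrating it gives $\E D^2\le C\lambda_j^{4/3}$ and $\E(D-u)_+^2\le C\lambda_j^2/u$. In particular, $\|D\|_2\le C\Phi_h(\lambda_j)$.

\medskip\noindent{\sf Step 2: Localising the statistics.}
Let $\F_B$ be generated by the $Z_t$ with $t$ at distance at most $|B|$ from $B$. Put $\tilde Q_B=\E[Q_B\mid\F_B]$ and $R_B=Q_B-\tilde Q_B$. By stationarity, take $B=\{1,\dots,k\}$. The variable $f_j(X_i',\,i\in B)$ is $\F_B$-measurable, so \eqref{eq:lip} gives
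\[
|R_B|\le2D+2\E[D\mid\F_B].
\]
Hence $\|R_B\|_2\le C\Phi_h(\lambda_j)$.

If $Q_B\ge0$ and $\E Q_B\le d$, then also $\E|R_B|\le2d$. For $u>0$, use $x^2\le8u|x|+4(|x|-4u)_+^2$ and Jensen's inequality to get
\[
\E R_B^2\le16ud+64\,\E(D-u)_+^2\le C(ud+\lambda_j^2/u).
\]
Taking $u=\lambda_jd^{-1/2}$ gives $\|R_B\|_2\le C\lambda_j^{1/2}d^{1/4}$. Thus $\|R_B\|_2\le C\delta_j$ for either choice of $\delta_j$.

\medskip\noindent{\sf Step 3: Summing over the levels.}
We telescope conditional expectations, as is standard for NED processes. Put $\Delta_B=\tilde Q_B$ at level $0$, and $\Delta_B=\tilde Q_B-(\tilde Q_{B'}+\tilde Q_{B''})/2$ at higher levels. Then
\[
Q_{B_J}=R_{B_J}+\sum_{j=0}^J\ 2^{j-J}\sum_{B\text{ of level }j}\Delta_B.
\]
Each $\Delta_B$ is $\F_B$-measurable and bounded by $2$. At level $j\ge1$, it satisfies $\|\Delta_B\|_2\le\omega_j+C(\delta_j+\delta_{j-1})$.

If two blocks of level $j$ are $a\ge4$ positions apart, the covariance of their $\Delta$'s is at most $C\beta((a-3)2^j)$ in absolute value. The $j$-th summand therefore has standard deviation at most $C2^{(j-J)/2}(\|\Delta_B\|_2+2^{-j\kappa/2})$. Summing over $j$ and using $\kappa>1$ completes the proof.
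\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Let $2^J\le n<2^{J+1}$. The function $\Phi_h$ is concave and vanishes at $0$, so it is subadditive. Also $\Phi_h(ax)\le a^{2/3}\Phi_h(x)$ for $a\le1$. Since $\frac45\cdot\frac23-\frac12=\frac1{30}$,
\[
\sum_{j=0}^J2^{j/2}\Phi_h(\lambda_j)\le\sum_{i=0}^J2^{i/2}\big(\Phi_h(\nu(2^i))+2^{-i\kappa/3}\big)\sum_{j\ge i}2^{-(j-i)/30}\le C\sqrt n\,\sigma_n(h).
\]
The last step uses $\kappa>3/2$ and \eqref{eq:dyadic}.

Apply Lemma~\ref{lem:multi} to $Q_B=|B|^{-1}\sum_{i\in B}g(X_i)$, for which $\omega_j=0$. For $j\le J$, a sum of $2^j$ consecutive terms $g(X_i)$ then has standard deviation at most $C2^{j/2}\sqrt n\,\sigma_n(h)$. Split $\{1,\dots,n\}$ according to the binary expansion of $n$. The full sum has standard deviation at most $Cn\sigma_n(h)$, as required.
\end{proof}

\end{document}
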